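# Replica cluster moves give fixed-parameter mixing for the hardcore model and other additive systems in bounded-treewidth graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** At any fixed fugacity, the hardcore Glauber dynamics mixes in time $n^{O(t)}$ on graphs of treewidth $t$. Eppstein and Frishberg, who proved this, asked whether $t$ can be removed from the exponent, and whether rapid mixing obeys a meta-theorem like Courcelle's. We obtain results of both kinds for the chain that runs the Glauber dynamics on several replicas and lets two replicas exchange a connected cluster, a move that Houdayer introduced for spin glasses. The chain uses no tree decomposition. For fixed fugacity and fixed $\varepsilon>0$, a suitable population of $2^{O(t)}$ replicas has relaxation time $2^{O(t)}\Delta n^{2+\varepsilon}$, where $\Delta<n$ is the maximum degree.

The bound holds for every family of vertex sets that is closed under subsets and under unions of disjoint nonadjacent members. No logical definability is needed. We obtain fixed-parameter approximate counting for all such families from a membership oracle, although exact counting can be #P-hard on stars. Exponentially many replicas in $t$ are necessary, and no exponent below $2$ works for all $t$. With polynomially many replicas, the hardcore model also mixes rapidly on all chordal graphs, where the Glauber dynamics can need $n^{\Omega(\log n)}$ steps.

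## 1 Introduction

The *hardcore model* gives each independent set $S$ of a graph probability proportional to $\lambda^{|S|}$, for a *fugacity* $\lambda>0$. The *Glauber dynamics* samples from it by repeatedly resampling one random vertex. Eppstein and Frishberg [10] showed that this chain and several relatives mix in polynomial time on graphs of bounded treewidth, with an exponent that grows with the treewidth.

Dynamic programming does better in two ways. It is fixed-parameter tractable, and by the counting version of Courcelle's theorem [8] it applies to every structure definable in monadic second-order logic (MSO). The two open questions of [10] ask whether mixing bounds can match these two features.

### 1.1 Our contribution

For the Glauber dynamics itself, both answers are negative (Theorem 4 and Appendix A.1). We show that one additional move changes the picture. The *replica dynamics* keeps $k$ configurations. Each step either updates one vertex in one of them, or exchanges one connected cluster between two of them. For independent sets, this swaps a component of the symmetric difference. In equilibrium the replicas are independent samples.

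Once $k$ exceeds a threshold that depends on the treewidth but not on $n$, the exponent of $n$ becomes an absolute constant. The hypothesis on the model is structural rather than logical. It therefore covers problems that admit no efficient exact dynamic program unless #P-hard problems are tractable.

### 1.2 Main results

An *additive system* assigns weights to spin configurations on a graph. It has a distinguished *vacant* spin, and weights multiply over the connected components of the nonvacant vertices. It is *$\beta$-bounded* if each vertex is vacant with probability at least $1/\beta$, whatever the other spins are. The hardcore model is $(1+\lambda)$-bounded. Section 2 gives formal definitions. Throughout, the graph has $n\ge2$ vertices.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider a $\beta$-bounded additive system on a graph of treewidth at most $t$ and maximum degree at most $\Delta$, where $t,\Delta\ge1$. Let $0<\varepsilon\le1$ and $F=(2t\beta^t/\varepsilon)^c$. For every $k\ge F$, the replica dynamics with $k$ replicas has relaxation time at most*
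$$F\,\Delta\,k\,n^{2+\varepsilon}.$$

For the hardcore model with fixed $\lambda$ and $\varepsilon$, taking $k=\lceil F\rceil$ gives worst-case mixing time $2^{O(t)}\Delta n^{3+\varepsilon}$. The theorem also covers dominating sets, partial colorings, $b$-edge covers with bounded $b$, and Ising spin glasses with bounded degree, couplings and fields (Section 5.2).

**Theorem 2.** *Fix a rational $\lambda>0$. Let $\mathcal F$ be a nonempty family of vertex sets of $G$ that is closed under subsets and under unions of two disjoint members with no edge between them. Suppose we are given $G$, an upper bound $t$ on its treewidth, and a membership oracle for $\mathcal F$. In time $(1+\lambda)^{O(t)}\operatorname{poly}(n,1/\xi)$ we can*

1. *sample $S\in\mathcal F$ with probability proportional to $\lambda^{|S|}$, up to total variation distance $\xi$;*
2. *estimate $\sum_{S\in\mathcal F}\lambda^{|S|}$ within a factor $1\pm\xi$, with probability at least $3/4$.*

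These are exactly the families whose minimal non-members are connected. Taking complements, Theorem 2 approximately counts the hitting sets of any collection of connected vertex sets, provided hitting sets can be recognized. Vertex multicuts for an arbitrary list of deletable terminal pairs are one example. Counting these exactly is #P-hard on a star: if the pairs form a graph $H$ on the leaves, the count is $2^{|V(H)|}$ plus the number of vertex covers of $H$.

The method also tolerates large bags.

**Theorem 3.** *Fix $\lambda>0$. There is a constant $c=c(\lambda)$ such that the hardcore replica dynamics on $G$ has relaxation time at most $kF$ for every $k\ge F$, in each of the following cases.*

1. *$F=n^{c\alpha}$, and $G$ has a tree decomposition whose bags have independence number at most $\alpha$. Chordal graphs have $\alpha=1$.*
2. *$F=(n\Gamma)^c$, and $G$ has a tree decomposition with two properties. Adjacent bags intersect in cliques. On every subgraph induced within a bag, and for all vertex fugacities in $(0,\lambda]$, the Glauber dynamics has relaxation time at most $\Gamma$.*

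Finally, the exponential population size and the exponent $2$ in Theorem 1 are both necessary. The case $k=1$ below is the lazy Glauber dynamics.

**Theorem 4.** *There is a constant $c'>0$ such that the following hold for the hardcore replica dynamics with $\lambda=1$.*

1. *For each sufficiently large $t$, there are arbitrarily large graphs of treewidth and maximum degree at most $t$ on which the relaxation time is at least $n^{c't}$ for all $k\le2^{c't}$, and at least $k\,n^{2-2^{-c't}}$ for all $k$.*
2. *There are arbitrarily large chordal graphs on which the relaxation time is at least $n^{c'\log n}$ for all $k\le n^{c'}$.*

### 1.3 The framework: recursion with a population

A separator argument splits the graph, bounds the chain on the pieces, and pays a factor to reassemble them. If one level has spectral gap $\gamma$, then $h$ levels cost about $\gamma^{-h}$. With $\gamma=2^{-\Theta(t)}$ and $h=\Theta(\log n)$, this gives $n^{\Theta(t)}$.

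Our framework (Theorem 9) replaces the factor per level by $1+O(\theta)$, for any small $\theta$. The population size it needs is polynomial in $1/\gamma$, $1/\theta$, and the cost of making a separator vacant.

The proof sets aside a small group of *helper* replicas. The part of a test function that depends on the helpers either is small or depends on many replicas at once. In the latter case, applying a one-level update to every replica contracts it almost completely. For the remaining part, exchanges with the helpers show that the function is nearly a sum of an inside term and an outside term across each vacant separator. Such functions can be handled by one telescoping sum over the whole decomposition, in which the cost of a separator does not compound.

### 1.4 Decomposition methods and prior work on replica dynamics

The recursion of [10] is related to the projection-restriction method of Jerrum, Son, Tetali and Vigoda [13]. Chen [7] simplified it and obtained the bound $n^{O(1+t\log(1+\lambda))}$. Bezáková and Sun [4] proved rapid mixing on chordal graphs with bounded minimal separators.

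The cluster exchange is due to Houdayer [12], building on the replica Monte Carlo method of Swendsen and Wang [18]; see also [19]. Houdayer combined it with single-site updates and parallel tempering, and reported that many replicas work much better than two. Our chain omits tempering. We know of no earlier mixing bound that proves a speedup from this move.

Other dynamics that exchange spins between configurations have been analyzed for the Ising model at high temperature [6] and for independent sets below a critical density [1]. Galanis and Štefankovič [11] use exchanges of disagreement components as a proof device for the Glauber dynamics within a phase. Populations also drive "go with the winners" [2] and divide-and-conquer sequential Monte Carlo [16], which follow a prescribed sequence or tree of subproblems.

Our upper bound uses the Hoeffding (Efron–Stein) decomposition [9]. The lower bounds adapt the recursive-majority and linear test functions of Berger, Kenyon, Mossel and Peres [3] to populations. For slow hardcore dynamics on trees, see [17].

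### 1.5 Paper organization

Section 2 gives definitions. Section 3 states the framework and treats one replica. Section 4 treats many replicas and proves the framework theorem. Section 5 derives Theorems 1–3, and Section 6 proves Theorem 4. Appendix A discusses the limits of the method.

## 2 Preliminaries

### 2.1 Additive systems

Let $G=(V,E)$, and let $Q$ be a finite set of spins containing the *vacant* spin $0$. The *support* of $\sigma\in Q^V$ is its set of nonvacant vertices. We write $\sigma_U$ for the configuration that equals $\sigma$ on $U$ and is vacant elsewhere. If $\sigma$ and $\tau$ have disjoint supports, $\sigma+\tau$ denotes their superposition.

**Definition 5.** An *additive system* is a function $w:Q^V\to[0,\infty)$ such that $w(0)=1$, and $w(\sigma+\tau)=w(\sigma)w(\tau)$ whenever the two supports are disjoint and no edge joins them. It is *$\beta$-bounded* if, for every $v$ and every $\sigma$ vacant at $v$,
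$$\sum_{\tau:\ \tau_{V\setminus\{v\}}=\sigma}w(\tau)\le\beta\,w(\sigma).$$

Let $\mu$ be the distribution proportional to $w$, and let $\Omega$ be the set of configurations of positive weight. Let $\mu_U$ be $\mu$ conditioned on vacancy outside $U$. This is the distribution of an additive system on $G[U]$.

All norms are $L^2$ norms for the distribution under discussion, and $\operatorname{sd}=\sqrt{\operatorname{Var}}$. The projection $P_v$ is conditional expectation given all spins except the one at $v$.

### 2.2 Replica dynamics

Given $\sigma,\tau\in\Omega$, call a vertex *active* if it is nonvacant in at least one of them. A *cluster* is a connected component of the active vertices. Exchanging the spins of $\sigma$ and $\tau$ on a cluster preserves the active set. By additivity it also preserves $w(\sigma)w(\tau)$.

If $w$ is a product of vertex and edge factors, one may instead call $v$ active when $\sigma(v)\ne\tau(v)$. This is Houdayer's rule, and it has the same two properties. Our proofs apply to either rule.

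**Definition 6.** The *replica dynamics* has states $(X^1,\dots,X^k)\in\Omega^k$. A step picks a uniform vertex $v$ and does one of the following, each with probability $1/2$.

1. Pick a uniform $i$ and resample $X^i(v)$ given the rest of $X^i$.
2. Pick a uniform pair $i<j$. If $v$ is active for $X^i,X^j$, exchange its cluster with probability $1/2$. (If $k=1$, do nothing.)

The chain is reversible with respect to $\pi=\mu^{\otimes k}$.

### 2.3 Mixing time and product spaces

For an operator $T$ on $L^2(\mu)$, let $T^{(i)}$ be its action on replica $i$. Let $T^{(J)}=\prod_{i\in J}T^{(i)}$, and let $\mathbf T$ be the product over all replicas.

Let $\Sigma_v^{ij}$ be composition with the exchange of the cluster of $v$ between replicas $i$ and $j$. It acts as the identity where $v$ is inactive. For a function $f$ of the population, put
$$e_v^2=\sum_i\|(1-P_v^{(i)})f\|^2,\qquad s_v^2=\sum_{i<j}\|(1-\Sigma_v^{ij})f\|^2 .$$
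The transition operator is an average of the projections $P_v^{(i)}$ and $(1+\Sigma_v^{ij})/2$, so it is positive semidefinite. For $k\ge2$ its Dirichlet form is
$$\mathcal E(f)=\frac1{2nk}\sum_v\Big(e_v^2+\frac{s_v^2}{2(k-1)}\Big).\tag{1}$$

The *relaxation time* is $\tau_{\rm rel}=\sup_f\operatorname{Var}(f)/\mathcal E(f)$. From a state $X$, the chain is within total variation distance $\xi$ of $\pi$ after
$$\big\lceil\tau_{\rm rel}\ln\big(1/(\xi\,\pi(X))\big)\big\rceil\tag{2}$$
steps [15, Chapter 12]. In a $\beta$-bounded system, the all-vacant state has $\pi(X)\ge\beta^{-kn}$. In the hardcore model with fixed $\lambda$, every state has $\pi(X)\ge2^{-O(kn)}$.

Let $E_i$ average over replica $i$, and let $E_J=\prod_{i\in J}E_i$. The *Hoeffding components*
$$f_I=\prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,f$$
are orthogonal and sum to $f$. Moreover $E_Jf=\sum_{I\cap J=\emptyset}f_I$. If $T$ fixes constants and preserves means, then every $T^{(i)}$ commutes with every $E_j$, and hence respects this decomposition.

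### 2.4 Treewidth and vertex separators

A *tree decomposition* is a tree with a bag $B_x\subseteq V$ at each node. Each edge lies in some bag, and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. By merging each bag into an adjacent bag that contains it, we may assume that there are at most $n$ nodes.

For $U\subseteq V$, let $\partial U$ be the set of vertices outside $U$ that have a neighbor in $U$. We measure a separator by the cost of making it vacant.

**Definition 7.** The *clearing cost* $\kappa(S)$ is the least $K$ such that, for every $T\subseteq S$ and every $\sigma$ vacant on $T$,
$$\sum_{\tau:\ \tau_{V\setminus T}=\sigma}w(\tau)\le K\,w(\sigma).$$

The cost is monotone in $S$, and it does not increase on passing to a system $\mu_U$. Clearing two sets in succession gives $\kappa(S\cup S')\le\kappa(S)\kappa(S')$. In particular, $\kappa(S)\le\beta^{|S|}$ in a $\beta$-bounded system. Write $(C_Sg)(\sigma)=g(\sigma_{V\setminus S})$.

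**Lemma 8.** *Let $\kappa(S)\le K$ and $X\sim\mu$.*

1. *The law of $X_{V\setminus S}$ is pointwise at most $K\mu$. The set $S$ is vacant with probability at least $1/K$, so $\mu_{V\setminus S}\le K\mu$.*
2. *If $S=\partial U$, the law of $X_U$ is at most $K\mu_U$.*
3. *For every $g$, we have $\|g-C_Sg\|\le2\sqrt K\sum_{v\in S}\|(1-P_v)g\|$.*

*Proof.* The first assertion restates the definition. Summing it over configurations vacant on $S$ gives the rest of claim 1.

For claim 2, the law of $X_{V\setminus S}$ is also at most $K\mu_{V\setminus S}$. By additivity, the marginal of $\mu_{V\setminus S}$ on $U$ is $\mu_U$.

For claim 3, clear the vertices of $S$ one at a time. Suppose clearing $v$ turns $Y$ into $Y'$. Then $g(Y)-g(Y')=u(Y)-u(Y')$ for $u=(1-P_v)g$. Both $Y$ and $Y'$ have laws at most $K\mu$, so this difference has norm at most $2\sqrt K\|u\|$. Sum over $v$. ∎

## 3 The framework

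### 3.1 Framework conditions

A *hierarchy* is a rooted tree whose nodes carry disjoint, possibly empty, sets $S_x$ with union $V$. The *region* $U_x$ is the union of these sets over the subtree at $x$. Put $W_x=V\setminus(U_x\cup\partial U_x)$, and let $\operatorname{ch}(x)$ be the set of children of $x$.

A configuration is *open at $x$* if it is vacant on $\partial U_x$. Conditioned on being open, it has the form $a+b$ with $a\sim\mu_{U_x}$ and $b\sim\mu_{W_x}$ independent. Let $E_a$ and $E_b$ average over these two parts. We define two orthogonal projections on $L^2(\mu)$:

- $P_xg$ equals $E_ag$ on open configurations, and $g$ elsewhere.
- $R_xg$ equals $(1-E_a)(1-E_b)g$ on open configurations, and $0$ elsewhere.

Thus $P_x$ resamples the region when it is open. The function $R_xg$ measures how far $g$ is from a sum of an inside term and an outside term.

The conditions have parameters $L\ge1$ and $0<\gamma\le1$.

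1. No edge joins the regions of two siblings.
2. Every node $x$ has $\kappa(\partial U_x)\le L$.
3. For every node $x$, in the system $\mu_{U_x}$, every function $g$ satisfies
$$\gamma\operatorname{Var}(g)\le\frac1{|S_x|}\sum_{v\in S_x}\|(1-P_v)g\|^2+\sum_{y\in\operatorname{ch}(x)}\|(1-P_y)g\|^2 .$$
The first term is zero if $S_x$ is empty.

Condition 3 concerns one level only, since a whole child region may be resampled at once. By Condition 1, the projections $P_y$ of siblings commute. For every node $z$, the subtree at $z$ satisfies all three conditions for the system $\mu_{U_z}$.

**Theorem 9.** *Suppose an additive system has a hierarchy of depth $h$, with at most $n$ nodes, that satisfies Conditions 1–3. Let $0<\theta\le1/8$ and $M=\sum_v(1+\deg v)^2$. There is $k_0=O(L^4\gamma^{-2}\theta^{-8})$ such that, for all $k\ge k_0$,*
$$\tau_{\rm rel}=O\big(L^6\gamma^{-3}\theta^{-10}\,e^{17\theta h}\,k\,n\,M\big).$$
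*The implied constants are absolute.*

We assume the conditions until the end of Section 4, and set
$$A=\frac L{\sqrt\gamma},\qquad r=\Big\lceil\frac{4A^2L}{\theta^4}\Big\rceil,\qquad m_0=\Big\lceil\frac r{\gamma\theta^2}\Big\rceil,\qquad k_0=m_0+\Big\lceil\frac{Lm_0}{\theta^2}\Big\rceil.$$

### 3.2 An inequality for one replica

The constant in the next lemma does not depend on the depth.

**Lemma 10.** *Every $g\in L^2(\mu)$ satisfies*
$$\operatorname{sd}(g)\le A\Big(\sum_{v\in V}\|(1-P_v)g\|+\sum_{x\ne\rm root}\|R_xg\|\Big).$$

*Proof.* For $a\in\Omega$ supported in $U_x$, define
$$\phi_x(a)=\mathbb E_{b\sim\mu_{W_x}}\,g(a+b),\qquad\psi_x(a)=\phi_x(a)-\sum_{y\in\operatorname{ch}(x)}\phi_y(a_{U_y}).$$
Since $\phi_{\rm root}=g$, telescoping gives
$$g(X)=\sum_x\psi_x(X_{U_x}).\tag{3}$$

We apply Condition 3 to $\psi_x$. For $v\in S_x$, the terms $\phi_y$ do not depend on the spin at $v$. By additivity, the conditional law of that spin in $a+b$ does not depend on $b$. Hence
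$$(1-P_v)\psi_x(a)=\mathbb E_b\,[(1-P_v)g](a+b).$$

Next let $y$ be a child of $x$. The terms of the other children do not depend on the spins in $U_y$. On configurations $\sigma$ open at $y$, the difference $g(\sigma)-\phi_y(\sigma_{U_y})$ equals $R_yg(\sigma)$ plus a function of $\sigma_{W_y}$. The operator $1-P_y$ annihilates the latter function and fixes $R_yg$. Hence
$$(1-P_y)\psi_x(a)=\mathbb E_b\,[R_yg](a+b),$$
where both sides vanish if $a$ is not open at $y$.

For $a\sim\mu_{U_x}$, the law of $a+b$ is at most $L\mu$ by Lemma 8(1). Jensen's inequality and Condition 3 give
$$\gamma\operatorname{Var}_{\mu_{U_x}}(\psi_x)\le L\Big(\sum_{v\in S_x}\|(1-P_v)g\|^2+\sum_{y\in\operatorname{ch}(x)}\|R_yg\|^2\Big).$$
By Lemma 8(2), the variance of $\psi_x(X_{U_x})$ for $X\sim\mu$ is at most $L\operatorname{Var}_{\mu_{U_x}}(\psi_x)$. Take square roots and apply the triangle inequality in (3). ∎

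## 4 Many replicas

### 4.1 Exchanging regions

Let $\Sigma_x^{ij}$ be composition with the following map. If replicas $i$ and $j$ are both open at $x$, exchange their spins on $U_x$; otherwise do nothing. This map is a measure-preserving involution. For a function $f$ of the population, put
$$c_x^2=\sum_{i<j}\|(1-\Sigma_x^{ij})f\|^2,\qquad d_x=\|(1-\mathbf P_x)f\|.$$
Note that $d_{\rm root}=\operatorname{sd}(f)$. The next lemma is the reason the chain does not need to know the hierarchy.

**Lemma 11.** *For every node $x$, we have $c_x^2\le\sum_{v\in U_x}s_v^2$.*

*Proof.* Fix $i<j$. Partition the states according to the active set of this pair, and according to whether both replicas are open at $x$. Cluster exchanges between $i$ and $j$ preserve each part.

Consider a part where both replicas are open. Then $\partial U_x$ is inactive, so each cluster lies inside $U_x$ or is disjoint from it. The replicas agree at inactive vertices. Thus $\Sigma_x^{ij}$ is the product of the exchanges of the clusters inside $U_x$.

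These exchanges are commuting self-adjoint involutions. Diagonalize them simultaneously, and use $(1-\prod_l\chi_l)^2\le\sum_l(1-\chi_l)^2$ for signs $\chi_l$. Each cluster exchange equals $\Sigma_v^{ij}$ for a vertex $v$ of its own cluster. Sum over parts and pairs. ∎

**Lemma 12.** *Suppose $g$ does not depend on replica $j$, and $g'$ does not depend on replica $i$. Then*
$$\|R_x^{(i)}g\|\le\sqrt L\,\|(1-\Sigma_x^{ij})(g+g')\|.$$

*Proof.* Fix the other replicas. When $X^i=a+b$ and $X^j=a'+b'$ are both open, the function on the right equals
$$g(a+b)+g'(a'+b')-g(a'+b)-g'(a+b').$$
The projection $(1-E_a)(1-E_b)$ annihilates the last three terms and maps the first to $R_x^{(i)}g$. Replica $j$ is open with probability at least $1/L$, independently of the others. So the squared norm of $(1-\Sigma_x^{ij})(g+g')$ is at least $\|R_x^{(i)}g\|^2/L$. ∎

### 4.2 One level of the recursion

This is the main step. The children of the root appear with coefficient close to one.

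**Lemma 13.** *For $m\ge m_0$, every $f\in L^2(\mu^{\otimes m})$ satisfies*
$$(1-\theta)\operatorname{sd}(f)\le\sum_{y\in\operatorname{ch}(\rm root)}d_y+\theta^2\sum_{x\ne\rm root}(c_x+d_x)+2A\sum_ve_v.$$

*Proof.* We choose a set $H$ of $r$ helpers and use
$$\operatorname{sd}(f)\le\|(1-E_H)f\|+\operatorname{sd}(E_Hf).\tag{4}$$

*Step 1: the part that depends on the helpers.* Let $S=S_{\rm root}$, and let $y$ range over the children of the root. Let $\bar P$ be the average of $P_v$ over $v\in S$, or the identity if $S$ is empty. Put $T=\bar P\prod_yP_y$.

Suppose $g$ has mean zero, and let $u=\prod_yP_y\,g$. Every $P_y$ fixes $u$, so Condition 3 gives $\langle u,(1-\bar P)u\rangle\ge\gamma\|u\|^2$. Since $0\le\bar P\le1$,
$$\|Tg\|^2\le\langle u,\bar Pu\rangle\le(1-\gamma)\|g\|^2.$$
Taking tensor powers gives $\|\mathbf Tf_I\|^2\le(1-\gamma)^{|I|}\|f_I\|^2$.

A uniformly random $r$-set $H$ meets $I$ with probability at most $r|I|/m$. Also $j(1-\gamma)^j\le1/\gamma$ for all $j\ge0$. Therefore the average of $\|(1-E_H)\mathbf Tf\|^2$ over $H$ is at most
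$$\frac r{\gamma m}\operatorname{Var}(f)\le\theta^2\operatorname{Var}(f).$$
Fix a set $H$ that satisfies this bound.

The operators $\bar P^{(i)}$ commute and lie between $0$ and $1$. Hence
$$\|(1-\bar{\mathbf P})f\|^2\le\sum_i\langle f,(1-\bar P^{(i)})f\rangle\le\sum_{v\in S}e_v^2.$$
Telescoping the product of contractions that defines $\mathbf T$ gives $\|f-\mathbf Tf\|\le\sum_{v\in S}e_v+\sum_yd_y$. Consequently
$$\|(1-E_H)f\|\le\theta\operatorname{sd}(f)+\sum_yd_y+\sum_{v\in S}e_v.\tag{5}$$

*Step 2: the remaining part.* Relabel the replicas so that $H=\{m-r+1,\dots,m\}$. For $i\le m-r$, let
$$g_i=(1-E_i)E_{\{i+1,\dots,m\}}f.$$
These functions are orthogonal, and $\operatorname{Var}(E_Hf)=\sum_i\|g_i\|^2$.

Apply Lemma 10 to $g_i$ as a function of replica $i$, in which it has mean zero. Then take the $L^2$ norm over the other replicas and the $\ell^2$ norm over $i$. We have $\|(1-P_v^{(i)})g_i\|\le\|(1-P_v^{(i)})f\|$, so Minkowski's inequality gives
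$$\operatorname{sd}(E_Hf)\le A\sum_ve_v+A\sum_{x\ne\rm root}\Big(\sum_{i\le m-r}\|R_x^{(i)}g_i\|^2\Big)^{1/2}.\tag{6}$$

For $i\le m-r$ and $j\in H$, define
$$F_{ij}=E_{\{i+1,\dots,m\}\setminus\{j\}}f,\qquad u_{ij}=(1-E_i)(1-E_j)F_{ij}.$$
Then $F_{ij}-u_{ij}=g_i+E_iF_{ij}$, which has the form required by Lemma 12.

We bound the two terms on the left separately. The averaging that defines $F_{ij}$ commutes with $\Sigma_x^{ij}$, so
$$\|(1-\Sigma_x^{ij})F_{ij}\|\le\|(1-\Sigma_x^{ij})f\|.$$
A function in the range of $\mathbf P_x$ ignores the spins in $U_x$ of every open replica, so $\Sigma_x^{ij}$ fixes it. Hence
$$\|(1-\Sigma_x^{ij})u_{ij}\|\le2\|(1-\mathbf P_x)u_{ij}\|.$$
Lemma 12 now yields, for every $j\in H$,
$$\|R_x^{(i)}g_i\|\le\sqrt L\,\Big(\|(1-\Sigma_x^{ij})f\|+2\|(1-\mathbf P_x)u_{ij}\|\Big).\tag{7}$$

The function $u_{ij}$ is the sum of those $f_I$ for which the two largest elements of $I$ are $i$ and $j$. Distinct pairs therefore use disjoint collections of components. Since $\mathbf P_x$ respects the decomposition,
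$$\sum_{i,j}\|(1-\mathbf P_x)u_{ij}\|^2\le d_x^2.$$

Take the $\ell^2$ norm of (7) over all pairs $(i,j)$. Each left side occurs $r$ times, so
$$\Big(\sum_i\|R_x^{(i)}g_i\|^2\Big)^{1/2}\le\sqrt{L/r}\,(c_x+2d_x)\le\frac{\theta^2}A(c_x+d_x).$$
Substitute this into (6), and combine the result with (4), (5) and $A\ge1$. ∎

### 4.3 Passing to an arbitrary region

To apply Lemma 13 inside a region, we need at least $m_0$ replicas to be open there. A spectral gap bound must also account for the rare states where this fails.

**Lemma 14.** *Let $k=k_0$. For every $f\in L^2(\pi)$ and every node $z$,*
$$(1-2\theta)d_z\le\sum_{y\in\operatorname{ch}(z)}d_y+\theta^2\sum_{x\prec z}(c_x+d_x)+2A\sum_{v\in U_z}e_v+\sum_{v\in\partial U_z}e_v,$$
*where $x\prec z$ means that $x$ is a proper descendant of $z$.*

*Proof.* Let $\mathbb 1_J$ indicate that $J$ is exactly the set of replicas open at $z$. Put
$$a_J=\|\mathbb 1_J(1-\mathbf P_z)f\|=\|\mathbb 1_J(1-P_z^{(J)})f\|.$$
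Let $a_+^2$ and $a_-^2$ be the sums of $a_J^2$ over $|J|\ge m_0$ and over $|J|<m_0$, respectively. Then $d_z^2=a_+^2+a_-^2$.

*Many open replicas.* Let $|J|\ge m_0$. Condition on $J$, on the replicas outside $J$, and on all spins outside $U_z$. The remaining spins have law $\mu_{U_z}^{\otimes J}$, and the conditional mean of $f$ is $\mathbf P_zf$. For $v\in U_z$ and $x\prec z$, the operators $P_v$, $P_x$ and $\Sigma_x$ of this subsystem agree with the original ones on the replicas in $J$.

Apply Lemma 13 to the subsystem, and take the $L^2$ norm over the conditioning. By Minkowski's inequality we may bound each term on the right separately. The terms for $e_v$ and $c_x$ are at most their global versions, because they involve fewer replicas. For $d_x$, the indicator $\mathbb 1_J$ commutes with every $P_x^{(i)}$, so
$$\sum_J\|\mathbb 1_J(1-P_x^{(J)})f\|^2\le\sum_J\|\mathbb 1_J(1-\mathbf P_x)f\|^2=d_x^2.$$
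Using $\theta a_+\le\theta d_z$, we obtain
$$a_+\le\theta d_z+\sum_{y\in\operatorname{ch}(z)}d_y+\theta^2\sum_{x\prec z}(c_x+d_x)+2A\sum_{v\in U_z}e_v.\tag{8}$$

*Few open replicas.* Let $|J|<m_0$, let $j\notin J$, and write $C=C_{\partial U_z}$. Clearing $\partial U_z$ in replica $j$ changes the open set from $J$ to $J\cup\{j\}$. By Lemma 8(1), every function $u$ satisfies
$$\|\mathbb 1_JC^{(j)}u\|\le\sqrt L\,\|\mathbb 1_{J\cup\{j\}}u\|.$$
Split $f$ as $(f-C^{(j)}f)+C^{(j)}f$. Since $C^{(j)}$ commutes with $P_z^{(J)}$,
$$\begin{aligned}a_J&\le\|\mathbb 1_J(f-C^{(j)}f)\|+\sqrt L\,\|\mathbb 1_{J\cup\{j\}}(1-P_z^{(J)})f\|\\&\le\|\mathbb 1_J(f-C^{(j)}f)\|+\sqrt L\,a_{J\cup\{j\}}.\end{aligned}$$

Take the $\ell^2$ norm over all such pairs $(J,j)$. Each $J$ occurs at least $k-m_0$ times, and each set $J\cup\{j\}$ occurs at most $m_0$ times. Lemma 8(3) gives
$$\sqrt{k-m_0}\;a_-\le2\sqrt L\sum_{v\in\partial U_z}e_v+\sqrt{Lm_0}\;d_z.$$
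Since $k-m_0\ge Lm_0/\theta^2$, it follows that $a_-\le\theta d_z+\sum_{v\in\partial U_z}e_v$. Add this to (8) and use $d_z\le a_++a_-$. ∎

### 4.4 Proof of Theorem 9

First let $k=k_0$. Let $D_j$ be the sum of $d_z$ over the nodes at depth $j$, and put
$$\Psi=\theta^2\sum_{x\ne\rm root}c_x+2A\sum_v(1+\deg v)\,e_v.$$
Regions at the same depth are disjoint. A vertex $v$ therefore lies in at most one of them, and in the boundaries of at most $\deg v$ of them. Summing Lemma 14 over one depth gives
$$(1-2\theta)D_j\le D_{j+1}+\theta^2\sum_{l>j}D_l+\Psi.$$

We claim that $D_j\le\Psi\theta^{-1}(1-4\theta)^{-(h-j)}$ for $0\le j\le h$. This follows by downward induction, because $D_l=0$ for $l>h$ and
$$(1-4\theta)+\theta^2\sum_{l\ge1}(1-4\theta)^l+\theta\le1-4\theta+\frac\theta4+\theta\le1-2\theta.$$
Since $\theta\le1/8$, we conclude that $\operatorname{sd}(f)=D_0\le\Psi\theta^{-1}e^{8\theta h}$.

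Each vertex lies in at most $h$ nonroot regions. Cauchy–Schwarz and Lemma 11 give
$$\Psi^2\le2\theta^4nh\sum_vs_v^2+8A^2M\sum_ve_v^2.$$
Using $n\le M$ and $\theta h\le e^{\theta h}$, we obtain
$$\operatorname{Var}(f)\le C_0\sum_v(e_v^2+s_v^2),\qquad C_0=8L^2\gamma^{-1}\theta^{-2}e^{17\theta h}M.\tag{9}$$

Now let $k\ge k_0$, and choose a uniformly random set $J$ of $k_0$ replicas. By the Hoeffding decomposition, the average of $\|(1-E_J)f\|^2$ is at least $(k_0/k)\operatorname{Var}(f)$. Apply (9) to the replicas in $J$, with the others fixed, and average. A given replica lies in $J$ with probability $k_0/k$, and a given pair with probability $k_0(k_0-1)/(k(k-1))$. Thus, by (1),
$$\operatorname{Var}(f)\le C_0\sum_v\Big(e_v^2+\frac{k_0-1}{k-1}s_v^2\Big)\le4C_0k_0\,nk\,\mathcal E(f).$$
Our parameters satisfy $k_0=O(L^4\gamma^{-2}\theta^{-8})$, which gives the stated bound. ∎

## 5 Application of the framework

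### 5.1 Verification of conditions for tree decompositions

The balancing construction in the next proof is standard; compare [5].

**Lemma 15.** *Suppose $G$ has a tree decomposition whose bags have at most $b$ vertices and clearing cost at most $K$. Then there is a hierarchy with at most $n$ nodes and depth at most $3\log_2n$ that satisfies the conditions with $L=K^2$ and $\gamma=1/(8Kb^2)$.*

*Proof.* Take a decomposition tree with at most $n$ nodes. We recursively split it into connected *pieces*, each with at most two neighboring nodes outside it. A *centroid* of a piece is a node whose removal leaves components of at most half its size.

- If a piece has at most one outside neighbor, delete a centroid.
- If it has two, consider the path in the piece that joins their points of attachment. Delete the node of this path nearest to a centroid.

In the second case, each resulting component that meets the path has at most half the size and at most two outside neighbors. Every other component has one outside neighbor. So sizes halve at least every two levels, and the depth is at most $2\log_2n+1\le3\log_2n$.

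Label each piece by its deleted node $x$. Let $U_x$ consist of the vertices all of whose bags lie in the piece, and let $S_x=U_x\cap B_x$. The child regions partition $U_x\setminus S_x$. No edge joins two of them, because every edge lies in a bag. This gives Condition 1.

A vertex of $\partial U_x$ has bags both inside and outside the piece. It therefore lies in the bag of an outside neighbor. So $\kappa(\partial U_x)\le K^2$, which is Condition 2.

For Condition 3, work in $\mu_{U_x}$ and write $S=S_x$. Let $g_0$ be the mean of $g$ given that $S$ is vacant. On that event all children are open, and $\prod_yP_y\,g=g_0$. Lemma 8 and the commutativity of the $P_y$ give
$$\operatorname{sd}(g)\le\|g-C_Sg\|+\|C_Sg-g_0\|\le2\sqrt K\sum_{v\in S}\|(1-P_v)g\|+\sqrt K\Big(\sum_y\|(1-P_y)g\|^2\Big)^{1/2}.$$
Square this and apply Cauchy–Schwarz, using $|S|\le b$. ∎

**Proof of Theorem 1.** Apply Lemma 15 with $b=t+1$ and $K=\beta^{t+1}$. Then apply Theorem 9 with $\theta=\varepsilon/74$, so that $e^{17\theta h}\le n^\varepsilon$. The graph has at most $tn$ edges, so $M\le(1+\Delta)(1+2t)n$. The remaining factors, and $k_0$, are bounded by a fixed power of $2t\beta^t/\varepsilon$. ∎

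**Proof of Theorem 2.** We may assume $1\le t\le n$. Give $S$ weight $\lambda^{|S|}$ if $S\in\mathcal F$, and weight zero otherwise. This is a $(1+\lambda)$-bounded additive system. A step of the replica dynamics takes polynomial time and at most one oracle call. Start with every replica empty, and output the first replica. Theorem 1 with $\varepsilon=1$, together with (2), gives the sampler.

For counting we use the standard reduction [14]. Order the vertices, let $V_j=\{v_1,\dots,v_j\}$, and let $Z_j$ be the total weight of the members contained in $V_j$. Then
$$Z_{j-1}/Z_j=\mu_{V_j}(v_j\text{ is vacant})\ge1/(1+\lambda).$$
The sampler applies to each $G[V_j]$. Polynomially many samples estimate all of these ratios within factors $1\pm\xi/(4n)$, with probability at least $3/4$. Their product is $1/Z_n$. ∎

### 5.2 Systems beyond independent sets

Theorem 1 applies to each of the following systems on a graph of treewidth $t$.

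**Partial $q$-colorings.** Uncolored vertices are vacant. With weight $\lambda$ per colored vertex, $\beta=1+q\lambda$. No relation between $q$ and the degree is needed.

**Dominating sets.** A set is the complement of a dominating set exactly when it contains no closed neighborhood. Closed neighborhoods are connected, so the complements form an additive system. Weight $\lambda$ per dominating vertex gives $\beta=1+1/\lambda$.

**$b$-edge covers.** Suppose each vertex $v$ must be covered at least $b(v)\le\min(b,\deg v)$ times. Designate $b(v)$ edges at $v$ as its *hubs*. Form an auxiliary graph on $E$ by joining each hub of $v$ to every other edge at $v$.

The complement of a cover must not contain $\deg v-b(v)+1$ edges at $v$. Any such set of edges includes a hub of $v$, so it is connected in the auxiliary graph. The complements therefore form an additive system there, with $\beta=1+1/\lambda$.

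The auxiliary graph has treewidth at most $b(t+1)$. To see this, replace each vertex in each bag by its hubs. Then, for each edge $uv$, attach a leaf bag containing $uv$ and the hubs of $u$ and $v$ to a node whose original bag contained both endpoints.

**Ising spin glasses.** Take weights proportional to $\exp\big(\sum_{uv}J_{uv}\sigma(u)\sigma(v)+\sum_vh_v\sigma(v)\big)$, and call $+1$ vacant. If $|h_v|+\sum_u|J_{uv}|\le J$ for all $v$, then $\beta=1+e^{2J}$. The signs are arbitrary, and $J$ may be any constant.

### 5.3 Chordal graphs and clique-sums

**Proof of Theorem 3.** In case 1, every bag has clearing cost at most $\sum_{j\le\alpha}\binom nj\lambda^j\le(1+\lambda n)^\alpha$. Apply Lemma 15 with $b=n$, and then Theorem 9 with $\theta=1/8$.

In case 2, we may assume that the decomposition has at most $n$ nodes, since merging nested bags preserves both hypotheses. Root it, and let $S_x$ be $B_x$ minus the bag of its parent. Condition 1 holds. Each $\partial U_x$ is a clique, so Condition 2 holds with $L=1+\lambda n$.

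For Condition 3, work in $\mu_{U_x}$ with $S=S_x$. Put
$$D=\sum_{v\in S}\|(1-P_v)g\|+\sum_y\|(1-P_y)g\|,\qquad\bar g=\mathbb E[g\mid X_S],\qquad u=g-\bar g.$$
For a child $y$, the function $C_{\partial U_y\cap S}P_yg$ does not depend on the spins in $U_y$. By Lemma 8 it is within distance $2\sqrt LD$ of $g$. Given $X_S$, the child regions are independent. The Efron–Stein inequality therefore gives $\|u\|\le2n\sqrt LD$.

Each child region is adjacent to at most one occupied vertex of $S$. Hence $X_S$ follows the hardcore model on $G[S]$ with fugacities
$$\lambda_v=\lambda\prod_y\mu_{U_y}(\text{no neighbor of $v$ is occupied})\in(0,\lambda].$$
The function $C_{\{v\}}\bar g$ does not depend on the spin at $v$. The assumed relaxation time and Lemma 8 thus give
$$\operatorname{sd}(\bar g)\le\sqrt\Gamma\,\max_{v\in S}\|\bar g-C_{\{v\}}\bar g\|\le2\sqrt{\Gamma L}\,(D+\|u\|).$$
(If $S$ is empty, $\bar g$ is constant.) It follows that $\operatorname{sd}(g)\le8nL\sqrt\Gamma\,D$. By Cauchy–Schwarz, Condition 3 holds with $1/\gamma=128n^4L^2\Gamma$. The depth is at most $n$, so Theorem 9 with $\theta=1/(8n)$ completes the proof. ∎

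## 6 Lower bounds

We now prove Theorem 4. We use only one property of cluster exchanges: they preserve the number of replicas that occupy each vertex.

### 6.1 The graphs

Let $p\ge4$ be an integer, let $h$ be odd, and put $\delta=2^{-p}$ and $\omega=2^p-1$. Take a complete ternary tree of depth $h$. Replace each leaf by a *gadget* graph with exactly $\omega$ nonempty independent sets. Replace each internal node by a gadget with exactly $\omega(1+\omega)^3$ of them. Join the gadgets of adjacent nodes completely.

Call a node *occupied* if the independent set meets its gadget. Within its own subtree, every node has occupation odds $\omega$, by induction from the leaves. A uniform independent set therefore induces the following process:

- The root is occupied with probability $1-\delta$.
- The children of an occupied node are empty.
- The children of an empty node are independently occupied with probability $1-\delta$.

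We use two kinds of gadgets.

*Small gadgets.* Adding an isolated vertex doubles the number of independent sets, and adding a universal vertex increases it by one. Any count $N\ge1$ can thus be realized with at most $2\log_2N$ vertices. Our gadgets then have at most $8p$ vertices each. The graph has treewidth below $16p$, maximum degree at most $40p$, and $3^h\le n\le12p\,3^h$.

*Clique gadgets.* A clique on $N$ vertices has $N$ nonempty independent sets. With these gadgets the graph is chordal. For odd $p$ and $h=p$, it has $3^p\le n\le2^{6p}$.

### 6.2 Small populations

**Lemma 16.** *If $k\le2^{p/2-2}$, then $\tau_{\rm rel}\ge2^{p(h/2-1)}$.*

*Proof.* Call a node *flipped* in a replica if it is empty at even depth or occupied at odd depth. Let $z_u$ be $1$ if $u$ is flipped in some replica, and $0$ otherwise. Given the states of $u$ in all replicas, a child's bit differs from $z_u$ with probability at most $k\delta\le1/16$.

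Set $m_u=z_u$ at the leaves. At an internal node, let $m_u$ be the majority of its children's values. By induction on height, given any states of $u$, we have $m_u\ne z_u$ with probability at most $k\delta$. Indeed, the three children's values differ from $z_u$ independently, each with probability at most $2k\delta$, and $3(2k\delta)^2\le k\delta$.

Let $f=m_{\rm root}$. Then $\Pr(f=1)\ge\delta(1-k\delta)$ and $\Pr(f=0)\ge(1-k\delta)^2$. So $\operatorname{Var}(f)\ge\delta/2$.

Since $h$ is odd, a leaf's bit records whether some replica meets its gadget. Cluster exchanges do not change these bits. A single-site update changes $f$ only if the updated vertex lies in the gadget of a leaf that is pivotal for the recursive majority.

For a leaf to be pivotal, at each of its $h$ proper ancestors the two children off the path must have different values. Given the states along the path, these events are independent, and each has probability at most $4k\delta$. The updated vertex is chosen independently of the state, so
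$$\mathcal E(f)\le\tfrac12(4k\delta)^h\le\tfrac12\,2^{-ph/2}.$$
Dividing the variance by this bound proves the lemma. ∎

### 6.3 Arbitrary populations

**Lemma 17.** *For every $k$, we have $\tau_{\rm rel}\ge k\delta\,\big(3(1-\delta)\big)^{2h}$.*

*Proof.* Let $f$ count the occupied vertices in leaf gadgets, over all replicas. Exchanges preserve $f$, and single-site updates change it by at most one. So $\mathcal E(f)\le1/2$.

In one replica, switching the state of the root changes each leaf's occupation probability by $(1-\delta)^h$, in the same direction for all leaves. An occupied gadget contains at least one occupied vertex. The conditional mean of that replica's count therefore changes by at least $3^h(1-\delta)^h$. Since the replicas are independent,
$$\operatorname{Var}(f)\ge k\,\delta(1-\delta)\big(3(1-\delta)\big)^{2h}.$$
The lemma follows because $2(1-\delta)\ge1$. ∎

**Proof of Theorem 4.** For claim 1, use small gadgets with $p=\lfloor t/40\rfloor$, and take $h$ large in terms of $p$. Lemma 16 gives $n^{\Omega(t)}$ for $k\le2^{p/2-2}$. Lemma 17 gives $k\,n^{2-2\delta}$ for all $k$, because $-\log_3(1-\delta)<\delta$.

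For claim 2, use clique gadgets with $h=p$. Then $p=\Theta(\log n)$, and Lemma 16 gives $n^{\Omega(\log n)}$ for all $k\le2^{p/2-2}=n^{\Omega(1)}$. ∎

## A Discussion of method and open questions

### A.1 Comparison with Courcelle's theorem

MSO definability cannot replace additivity, even for families closed under subsets. On a path with an even number $n$ of vertices, take the sets contained in one side of the bipartition. This family is MSO-definable.

Consider the event that no replica contains an odd-numbered vertex. It has probability at most $2/3$, and any exchange of spins between replicas preserves it. A single-site update can leave it only if the chosen replica is empty, which has conditional probability $2^{-n/2}$. The relaxation time is therefore exponential for every $k$.

Conversely, Theorem 2 covers families whose exact counting problem is #P-hard at treewidth one. So the two meta-theorems have different scopes. Where both apply, dynamic programming has the better dependence on $n$.

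### A.2 Open questions

Proper colorings, maximal independent sets and maximal $b$-matchings are treated in [10], but they have no spin that can always be substituted at a vertex. Our theorems do not cover them. It would be useful to replace clearing by a more general local repair operation.

The factor $\Delta$ in Theorem 1 enters only through the states with few open replicas, and we do not know whether it is needed. An entropy version of Lemma 13 might remove most of the factor $n$ lost in passing from relaxation time to mixing time.
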